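\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\setlist[enumerate,1]{label=(\arabic*)}

\newcommand{\Dis}[1]{\mathrm{D}_{#1}}
\newcommand{\Bel}[1]{\mathrm{B}_{#1}}
\newcommand{\Df}{\mathrm{D}^{f}}
\newcommand{\logic}[1]{\mathbf{#1}}
\newcommand{\ax}[1]{\mathsf{#1}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ext}[1]{[\![#1]\!]}
\renewcommand{\emptyset}{\varnothing}

\title{Preserving introspection:\\ a classification of variations on distributed belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
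\maketitle

\begin{abstract}
Cautious and bold distributed belief tolerate conflicts between agents, but neither preserves $\logic{KD45}$, the usual logic of belief. This paper determines what can be preserved by any notion of the same kind. For finitely many individually consistent agents, a \emph{variation} is a modality that is defined, without nesting, from positive occurrences of the subgroups' distributed beliefs and tests for their consistency, and that always holds of $\top$ and never of $\bot$. It \emph{preserves} a set of modal laws if the group obeys them whenever all its members do. Every variation has a largest preserved set of $\logic{KD45}$ theorems. We show that this set axiomatises, over $\logic{KD}$, one of just five logics: $\logic{KD45}$, $\logic{KD4}$, the logic of serial shift-reflexive frames, Hughes' non-finitely axiomatisable logic $\logic{KMT}$, or $\logic{KD}$ itself. We also characterise the variations that yield each of them. In particular, if a variation can ever give the group a belief that no member holds, then every set of $\logic{KD45}$ theorems it preserves is contained in $\logic{KD}$. The corresponding classification for $\logic{S5}$ gives four logics: $\logic{S5}$, $\logic{S4}$, $\logic{KTB}$ and $\logic{KT}$.
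\end{abstract}

\section{Introduction}

Epistemic logic \citep{Hintikka,FHMV} describes an agent's information by listing, at each possible world, the worlds she has not ruled out. Conditions on these lists correspond to modal laws. Under the usual conditions, belief is consistent and introspective, and its logic is $\logic{KD45}$. Knowledge is also truthful, and its logic is $\logic{S5}$.

Groups can be described in the same way. The \emph{distributed} knowledge or belief of a group keeps only the worlds that no member has ruled out \citep{HM}. For knowledge, the result is again an $\logic{S5}$ attitude. Agents who can be mistaken, however, might jointly rule out everything. Repairs have been proposed that use priorities between agents \citep{Liau}, the merging of belief bases \citep{Herzig} and maximally consistent subgroups \citep{LVA}. The last of these papers studies \emph{cautious} and \emph{bold} distributed belief, and checks which combinations of five standard frame conditions pass from the members to the group. Neither notion preserves $\logic{KD45}$.

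This leaves two questions. Could a different repair do better? And could these repairs preserve some weaker form of introspection, one that is not among the standard conditions? Both questions ask whether there is a logic of belief that applies to groups whenever it applies to their members. Checking examples will not settle them, as there are arbitrarily large groups, and infinitely many logics between $\logic{KD}$ and $\logic{KD45}$.

\smallskip

This paper answers both questions for a wide family of modalities, called here \emph{variations}. The agents are finitely many and individually consistent. A variation decides whether the group believes $\varphi$ by looking at which subgroups are consistent and which of them have distributed belief in $\varphi$. The only requirements are that additional support never destroys a belief, that $\top$ is believed, and that $\bot$ is not. A variation need not be normal, and it need not treat agents equally. Each variation has a largest preserved set of $\logic{KD45}$ theorems, and the main result (Theorem~\ref{thm:belief}) identifies the normal logic that this set axiomatises over $\logic{KD}$. It is
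\begin{itemize}[itemsep=0pt]
  \item $\logic{KD45}$, if the group simply copies one fixed member;
  \item $\logic{KD4}$, if the variation is `somebody in $G$ believes', for a fixed $G$ with at least two members;
  \item the logic $\logic{KDU}$ of serial shift-reflexive frames, if it is a fixed conjunction of standard distributed beliefs, other than an individual belief;
  \item the logic $\logic{KMT}$ of \citet{Hughes}, in all other cases in which some member has a veto over the group's beliefs;
  \item $\logic{KD}$, in all remaining cases.
\end{itemize}
In the first four cases, whatever the group believes is already believed by one of its members. Thus, no variation that actually pools information preserves any set of $\logic{KD45}$ laws going beyond $\logic{KD}$. The same method classifies the preserved laws of knowledge, for which there are four possibilities (Theorem~\ref{thm:knowledge}).

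Earlier studies in epistemic logic treat one operator at a time. \citet{AWgroup} examine the preservation of the standard conditions for several notions of group belief, and \citet{AWsomebody} study `somebody knows'. \citet{Agotnes} axiomatises the common belief of $\logic{KD45}$ agents and records the observation, attributed there to Bonanno, that shift-reflexivity survives. Results covering whole families of rules come from social choice theory, where veto power is a familiar conclusion \citep{Gardenfors}. The closest work is that of \citet{EG} on graph aggregation. Their impossibility theorems assume that each edge is decided independently of the others. Cautious distributed belief violates this assumption, and bold distributed belief does not produce a graph at all. \citet{NO} aggregate modal judgements over a fixed frame, whereas here the modality inside the judgements is the group's own belief. The preservation claims in our theorems are easy, and partly known. The contribution is the proof that nothing more is ever preserved.

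\medskip\noindent\textbf{Outline}\,
Section~\ref{sec:basic} recalls belief models and the logics involved. Section~\ref{sec:var} introduces variations and preservation. Section~\ref{sec:tools} provides the constructions on which the proofs rely. Sections~\ref{sec:belief} and~\ref{sec:knowledge} contain the classifications for belief and for knowledge. Section~\ref{sec:end} discusses the assumptions and lists some open questions.

\section{Basic definitions}\label{sec:basic}

Fix a finite non-empty set $A$ of agents. Its non-empty subsets, written $G$, $H$, $J$, are called \emph{groups}. A \emph{frame} is a pair $F=\langle S,R\rangle$ with $S\neq\emptyset$ and $R$ a \emph{serial} relation on $S$, so the set $R(s)$ of successors of $s$ is never empty. The restriction of $F$ to $Y\subseteq S$, which might fail to be serial, is written $F|Y$.

\begin{defi}[Belief model]
A \emph{belief frame} is a tuple $\langle W,(R_a)_{a\in A}\rangle$ in which each $\langle W,R_a\rangle$ is a frame. A \emph{belief model} $\M$ adds a valuation for a countably infinite set of atoms. The \emph{conjecture set} of a group $G$ at $w$ is $C_G(w):=\bigcap_{a\in G}R_a(w)$, and $G$ is \emph{consistent} at $w$ when this set is non-empty. With $\ext{\varphi}$ the set of worlds satisfying $\varphi$,
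\[
  \M,w\vDash\Dis{G}\varphi \qquad\text{iff}\qquad C_G(w)\subseteq\ext{\varphi}.
\]
Individual belief $\Bel{a}$ abbreviates $\Dis{\set{a}}$. A formula is \emph{valid} when it holds at every world of every belief model.
\end{defi}

A \emph{law} is a formula of the basic modal language, with one modality $\Box$ and with $\Diamond:=\lnot\Box\lnot$. Table~\ref{tab:laws} lists some laws and the conditions they define. Normal logics are named after their axioms, with $\logic{S4}=\logic{KT4}$ and $\logic{S5}=\logic{KT5}$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Name} & \textbf{Law} & \textbf{Frame condition}\\
\midrule
$\ax{D}$ & $\Box p\to\Diamond p$ & seriality\\
$\ax{T}$ & $\Box p\to p$ & reflexivity\\
$\ax{B}$ & $p\to\Box\Diamond p$ & symmetry\\
$\ax{4}$ & $\Box p\to\Box\Box p$ & transitivity\\
$\ax{5}$ & $\lnot\Box p\to\Box\lnot\Box p$ & Euclidicity\\
$\ax{U}$ & $\Box(\Box p\to p)$ & shift-reflexivity: $sRt$ implies $tRt$\\
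\bottomrule
\end{tabular}
\caption{Laws and frame conditions.}\label{tab:laws}
\end{table}

The logic $\logic{KMT}$ is the least normal logic containing the laws
\[
  \ax{MT}_m:\qquad \Diamond\big((\Box p_1\to p_1)\land\dots\land(\Box p_m\to p_m)\big)\qquad(m\geqslant 1).
\]
These say that, for any finite list of propositions, the agent considers it possible that she believes none of them falsely. \citet{Hughes} proved that $\logic{KMT}$ is sound and complete for the frames in which every world has a reflexive successor, and that it is not finitely axiomatisable.

Here are the inclusions between the five logics of belief that will occur.
\begin{center}
\begin{tikzpicture}[->,thick]
  \node (d) at (0,0) {$\logic{KD}$};
  \node (m) at (2.2,0) {$\logic{KMT}$};
  \node (t) at (4.6,0.6) {$\logic{KD4}$};
  \node (u) at (4.6,-0.6) {$\logic{KDU}$};
  \node (f) at (7.1,0) {$\logic{KD45}$};
  \path (d) edge (m) (m) edge (t) (m) edge (u) (t) edge (f) (u) edge (f);
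\end{tikzpicture}
\end{center}
They are all strict: an irreflexive cycle of length two refutes $\ax{MT}_1$, and $\logic{KD4}$ and $\logic{KDU}$ are incomparable.

We will need small frames for these logics. A \emph{tree} is here a finite rooted tree, with an edge from each node to each of its children, and with loops on some nodes, including all leaves.

\begin{fact}\label{fct:complete}
Each logic below contains every law that is valid on the frames listed for it.
\begin{enumerate}[itemsep=0pt]
  \item $\logic{KD4}$, $\logic{S4}$, $\logic{KTB}$: their respective finite frames.
  \item $\logic{KD}$: the trees with loops only on their leaves.
  \item $\logic{KMT}$: the trees in which every node without a loop has a child with a loop.
  \item $\logic{KDU}$: the trees in which the root has at least two children and is the only node without a loop.
  \item $\logic{KT}$: the trees with a loop on every node.
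\end{enumerate}
\end{fact}
\begin{proof}
The arguments are standard; they are recalled in the appendix.
\end{proof}

\section{Variations}\label{sec:var}

\subsection{Semantic interpretation}

The information that a variation may use consists of two families of groups.

\begin{defi}[Nerve, doubt complex]
A \emph{complex} is a possibly empty set of groups that is closed under non-empty subsets. Write $\langle H\rangle$ for the complex of all subgroups of $H$. A \emph{nerve} is a complex containing all singletons. The \emph{discrete} nerve contains only the singletons, and the \emph{full} nerve is $\langle A\rangle$.

Given a world $w$ and a set of worlds $X$ in a belief frame, the \emph{nerve at $w$} and the \emph{doubt complex of $X$ at $w$} are, respectively,
\[
  K(w):=\set{G\mid C_G(w)\neq\emptyset},\qquad
  L(w,X):=\set{G\mid C_G(w)\not\subseteq X}.
\]
\end{defi}

Thus, $K(w)$ records which groups are consistent, and its subcomplex $L(w,X)$ records which groups lack distributed belief in $X$. A variation states how much doubt can be tolerated.

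\begin{defi}[Variation]
A \emph{variation} $f$ divides, for each nerve $K$, the complexes $L\subseteq K$ into those \emph{accepted in $K$} and those \emph{rejected in $K$}. It is required that $\emptyset$ is accepted, that $K$ is rejected, and that every subcomplex of an accepted complex is accepted. The modality $\Df$ is given by
\[
  \M,w\vDash\Df\varphi\qquad\text{iff}\qquad L(w,\ext{\varphi})\text{ is accepted in }K(w).
\]
\end{defi}

The modality describes the whole of $A$. For a smaller group, take that group as the set of agents.

\begin{exam}\label{exa:var}
Cautious distributed belief \citep{LVA} requires distributed belief in all maximally consistent subgroups, so it accepts $L$ when $L$ contains no maximal element of $K$. Bold distributed belief requires it in at least one of them, so it accepts every $L\neq K$. It is therefore the most permissive variation. The least permissive one is general belief (`everybody believes'), which accepts only $\emptyset$. Other variations are `somebody believes', `a majority believes', and the versions of cautious and bold belief that use only the consistent subgroups of greatest size or weight. So is the rule that adds agents in a fixed order, skipping those who would cause an inconsistency.
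\end{exam}

\subsection{Some basic results about variations}

The family of variations can also be described syntactically.

\begin{prop}\label{pro:syntax}
Up to equivalence, the formulas $\Df p$ are exactly the Boolean combinations $\theta(p)$ of formulas $\Dis{G}\bot$ and $\Dis{G}p$ in which the latter occur only positively, and for which $\theta(\top)$ and $\lnot\theta(\bot)$ are valid.
\end{prop}
\begin{proof}
The formula $\Df p$ is equivalent to the disjunction, over all nerves $K$ and all $L$ accepted in $K$, of
\[
  \bigwedge_{G\in K}\lnot\Dis{G}\bot\;\land\bigwedge_{G\notin K}\Dis{G}\bot\;\land\bigwedge_{G\in K\setminus L}\Dis{G}p .
\]
Conversely, given $\theta$, accept $L$ in $K$ when $\theta$ comes out true on reading $\Dis{G}\bot$ as `$G\notin K$' and $\Dis{G}p$ as `$G\notin L$'. By positivity, acceptance passes to subcomplexes. Every nerve $K$ occurs at some world $w$: take a world $u_G$ for each $G\in K$, and put $R_a(w):=\set{u_G\mid a\in G}$. Hence, the validity of $\theta(\top)$ and $\lnot\theta(\bot)$ makes $\emptyset$ accepted and $K$ rejected.
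\end{proof}

The classification uses the following notions.

\begin{defi}[Kinds of variation]
An agent $a$ is a \emph{vetoer} for $f$ if $\Df p\to\Bel{a}p$ is valid, and a \emph{dictator} if $\Bel{a}p\to\Df p$ is valid. The variation is \emph{individual} if $\Df p$ is equivalent to some $\Bel{a}p$. It is \emph{conjunctive} (resp., \emph{disjunctive}) if $\Df p$ is equivalent to a conjunction (resp., disjunction) of formulas $\Dis{G}p$.
\end{defi}

Note that a dictator imposes her beliefs on the group, but the group may have further beliefs.

\begin{prop}\label{pro:kinds}
Let $f$ be a variation.
\begin{enumerate}[itemsep=0pt]
  \item If $f$ is disjunctive, then $\Df p$ is equivalent to $\bigvee_{a\in G}\Bel{a}p$ for some group $G$. In particular, $f$ has a dictator.
  \item If $f$ is conjunctive, then one of the conjuncts is some $\Bel{a}p$. In particular, $f$ has a vetoer.
  \item $f$ has both a dictator and a vetoer if and only if it is individual.
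\end{enumerate}
\end{prop}
\begin{proof}
At a world with the discrete nerve, $\Df\bot$ is false, while $\Dis{G}\bot$ is true whenever $|G|\geqslant 2$. This gives (1) and (2). For (3), if $a$ is a dictator and $b$ a vetoer, then $\Bel{a}p\to\Bel{b}p$ is valid. So $a=b$, and $\Df p$ is equivalent to $\Bel{a}p$. The converse is immediate.
\end{proof}

\subsection{Preserving laws}

\begin{defi}[Preservation]
A variation $f$ \emph{preserves} a set of laws $\Gamma$ if the following holds for every belief frame: if each $\langle W,R_a\rangle$ validates $\Gamma$, then the belief frame validates $\Gamma$ with $\Box$ read as $\Df$.
\end{defi}

For the standard axioms, this is the notion of \citet{LVA} on the class of serial models. Here, however, $\Gamma$ is arbitrary. Any union of preserved sets is preserved, so the next definition makes sense.

\begin{defi}[Preserved logic]
For $\Lambda\in\set{\logic{KD45},\logic{S5}}$, let $\Gamma_f(\Lambda)$ be the largest subset of $\Lambda$ that $f$ preserves. Let $\Lambda^f$ be the least normal logic containing $\ax{D}$ and $\Gamma_f(\Lambda)$.
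\end{defi}

The logic $\Lambda^f$ has the same frames as $\Gamma_f(\Lambda)$, so it measures how much the preserved laws demand of an agent. Suppose $\Df$ is the box of an accessibility relation, as cautious distributed belief is. That relation is serial, so it validates $\Lambda^f$ whenever it validates $\Gamma_f(\Lambda)$. In this case $\Lambda^f=\Gamma_f(\Lambda)$, and this is simply the strongest sublogic of $\Lambda$ that $f$ preserves. For a non-normal $\Df$, such as bold distributed belief, $\Lambda^f$ also contains principles of normal modal logic that $\Df$ does not obey.

The following proposition collects all the positive results that will be needed.

\begin{prop}\label{pro:positive}
Let $f$ be a variation.
\begin{enumerate}[itemsep=0pt]
  \item $f$ preserves $\set{\ax{T}}$.
  \item If $f$ is disjunctive, it preserves $\set{\ax{4}}$. If it is disjunctive on reflexive models, it preserves $\set{\ax{T},\ax{4}}$.
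  \item If $f$ is conjunctive, it preserves $\set{\ax{U}}$. If it is conjunctive on reflexive models, it preserves $\set{\ax{T},\ax{B}}$.
  \item If $f$ has a vetoer, it preserves $\set{\ax{MT}_m\mid m\geqslant 1}$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) In a reflexive model, if $p$ fails at $w$ then $L(w,\ext{p})=K(w)$, which is rejected.

(2) Intersections of transitive relations are transitive. So each disjunct $\Dis{G}p$ implies $\Dis{G}\Dis{G}p$, hence $\Dis{G}\Df p$, and hence $\Df\Df p$.

(3) Here $\Df$ is the box of a union of intersections of the relations $R_a$. Both operations preserve shift-reflexivity and symmetry.

(4) Let $a$ be a vetoer. If $\ax{MT}_m$ fails for $\Df$ at $w$, then $w$ satisfies $\Df\bigvee_j(\Df p_j\land\lnot p_j)$. Using the veto twice, $w$ satisfies $\Bel{a}\bigvee_j(\Bel{a}p_j\land\lnot p_j)$, so $\ax{MT}_m$ fails for $a$.
\end{proof}

\section{Building frames}\label{sec:tools}

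To show that nothing else is preserved, we use preservation repeatedly. If the members obey $\Gamma$ and the group behaves like a single agent with frame $F$, then $F$ validates $\Gamma$ too, and it can be given to a member in the next step. As in completeness proofs for distributed knowledge \citep{FHV}, worlds will be copied in order to control the intersections.

In this section, fix a variation $f$ and a logic $\Lambda\in\set{\logic{KD45},\logic{S5}}$, and write $\Gamma$ for $\Gamma_f(\Lambda)$.

\subsection{Blow-ups and representations}

\begin{defi}[Blow-up]
Let $F=\langle S,R\rangle$ be a frame. Take a map $\sigma:S'\to S$ and a set $O\subseteq S'$ of \emph{visible} worlds with $\sigma[O]=S$. The frame $\langle S',R'\rangle$ with
\[
  R'(x):=\set{y\in O\mid \sigma(y)\in R(\sigma(x))}
\]
is a \emph{blow-up} of $F$. It is \emph{full} if $O=S'$.
\end{defi}

\noindent\textbf{Convention}\, When $\Lambda=\logic{S5}$, `blow-up' means full blow-up, and the terms `valid', `equivalent', `conjunctive' and `disjunctive' refer to reflexive belief models only. In such models the nerve is always full.

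\smallskip

Let $\Cl$ be the class of frames all of whose blow-ups validate $\Gamma$. Every frame is a blow-up of itself, so the frames in $\Cl$ validate $\Gamma$, and hence also $\Lambda^f$. When $\Lambda=\logic{S5}$ they are reflexive, by Proposition~\ref{pro:positive}(1). The aim is to show that $\Cl$ is large.

\begin{defi}[Representation]
A belief frame with domain $W$ \emph{represents} the frame $\langle S,R\rangle$ if there is a surjection $\pi:W\to S$ such that, for all $w\in W$ and $X\subseteq S$,
\begin{equation}\label{eq:rep}
  L(w,\pi^{-1}[X])\text{ is accepted in }K(w)\qquad\text{iff}\qquad R(\pi(w))\subseteq X. \tag{$*$}
\end{equation}
Call $\pi(w)$ the \emph{label} of $w$, and $\pi[C_G(w)]$ the \emph{label set} of $G$ at $w$.
\end{defi}

Condition \eqref{eq:rep} is checked by computing label sets. A group is in the nerve when its label set is non-empty, and it is in the doubt complex when its label set is not contained in $X$.

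\begin{prop}\label{pro:closure}
\leavevmode
\begin{enumerate}[itemsep=0pt]
  \item $\Cl$ contains all frames for $\Lambda$ and is closed under blow-ups.
  \item A frame that is a union of generated subframes belonging to $\Cl$ is in $\Cl$. In particular, $\Cl$ is closed under disjoint unions.
  \item If a belief frame represents $F$ and each of its frames $\langle W,R_a\rangle$ is in $\Cl$, then $F\in\Cl$.
  \item If some blow-up of $F$ is in $\Cl$, then $F\in\Cl$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) Blow-ups preserve seriality, transitivity and Euclidicity, and full blow-ups also preserve reflexivity. A blow-up of a blow-up of $F$ is a blow-up of $F$.

(2) In any blow-up, the preimage of a generated subframe is a generated subframe, and it is a blow-up of the original one.

(3) Let $F=\langle S,R\rangle$ be represented by means of $\pi$, and let $\langle S',R'\rangle$ be the blow-up of $F$ given by $\sigma$ and $O$. Define
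\begin{align*}
  W'&:=\set{(w,x)\in W\times S'\mid \pi(w)=\sigma(x)},\\
  R'_a(w,x)&:=\set{(v,y)\in W'\mid v\in R_a(w),\ y\in O}.
\end{align*}
Each $\langle W',R'_a\rangle$ is a blow-up of $\langle W,R_a\rangle$, so it validates $\Gamma$. By preservation, $\Df$ obeys $\Gamma$ on this new belief frame.

Given $X'\subseteq S'$, let $X$ consist of those $s\in S$ all of whose visible preimages lie in $X'$. At $(w,x)$, the nerve is $K(w)$, and the doubt complex of $\set{(v,y)\in W'\mid y\in X'}$ is $L(w,\pi^{-1}[X])$. By \eqref{eq:rep}, this complex is accepted iff $R(\sigma(x))\subseteq X$, that is, iff $R'(x)\subseteq X'$. Now copy any valuation on $S'$ to $W'$ along the second projection. By induction, a law holds at $x$ iff it holds at $(w,x)$ with $\Box$ read as $\Df$. The projection is onto, so $\langle S',R'\rangle$ validates $\Gamma$.

(4) Give every agent the relation of the blow-up, and label worlds by $\sigma$. At $x$, every group has label set $R(\sigma(x))$. So \eqref{eq:rep} holds, and (3) applies.
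\end{proof}

\subsection{Replacing a part of a frame}

\begin{defi}[Pruning, expansion]
Let $F=\langle S,R\rangle$ and $F'=\langle S,R'\rangle$ be frames, and let $S$ be the disjoint union of non-empty sets $Y$ and $Z$. Suppose that $R'(y)=R(y)$ for all $y\in Y$ and $R'(z)\subseteq Z$ for all $z\in Z$. Then $F'$ is a \emph{pruning} of $F$ on $Z$ if $R'\subseteq R$, and an \emph{expansion} of $F$ on $Z$ if $R\subseteq R'$.
\end{defi}

The next proposition is the main tool. It builds $F'$ out of $F$ and $F'|Z$ by making one copy of $Z$ for each group $H$ in a rejected complex. The members of $H$ lead the group into this copy, and once there they have to keep following $F$. The other agents are free to follow $F'|Z$, and they overrule $H$.

\begin{prop}[Replacement]\label{pro:replace}
Let $F'$ be a pruning or an expansion of $F$ on $Z$, with $F\in\Cl$ and $F'|Z\in\Cl$. Let $L$ be rejected in a nerve $K$, and suppose that $L=K$ or $F|Y\in\Cl$. Suppose that each $H\in L$ belongs to a nerve $K_H$ such that
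\begin{itemize}[itemsep=0pt]
  \item for a pruning, $\langle H\rangle$ is accepted in $K_H$;
  \item for an expansion, $\set{G\in K_H\mid G\cap H=\emptyset}$ is rejected in $K_H$.
\end{itemize}
If $\Lambda=\logic{S5}$, suppose also that $K$ and all $K_H$ are full. Then $F'\in\Cl$.
\end{prop}
\begin{proof}
We build a belief frame that represents $F'$. Its worlds are
\begin{itemize}[itemsep=0pt]
  \item the pairs $(y,J)$ with $y\in Y$ and $J$ maximal in $K$, and
  \item the triples $(z,H,J)$ with $z\in Z$, $H\in L$ and $J$ maximal in $K_H$.
\end{itemize}
The label of a world is its first coordinate. All labels occur, because the rejected complex $L$ is non-empty. A world is \emph{$a$-visible} if $a$ belongs to its last coordinate.

For each agent $a$, partition the worlds as follows. Her \emph{main part} consists of all pairs and of the triples $(z,H,J)$ with $a\in H$. For each $H\in L$ with $a\notin H$, the triples with middle coordinate $H$ form a \emph{side part}. Let $wR_av$ hold when $w$ and $v$ lie in the same part, $v$ is $a$-visible, and their labels are related by $R$ (in the main part) or by $R'$ (in a side part).

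Each side part is a blow-up of $F'|Z$. The main part is a blow-up of $F$ if $\set{a}\in L$. Otherwise it is a blow-up of $F|Y$, which is in $\Cl$ because then $L\neq K$. If all nerves are full, every last coordinate is $A$, so these blow-ups are full. By Proposition~\ref{pro:closure}, every agent's frame is in $\Cl$, and it only remains to check \eqref{eq:rep} for $R'$.

Given a group $G$, consider the worlds that are $a$-visible and in $a$'s main part for every $a\in G$. These are the pairs $(y,J)$ with $G\subseteq J$ and the triples $(z,H,J)$ with $G\subseteq H\cap J$. Since $L\subseteq K$ and $H\in K_H$ for all $H\in L$, the set of their labels is
\begin{equation}\label{eq:labels}
  S\ \text{ if } G\in L,\qquad Y\ \text{ if } G\in K\setminus L,\qquad \emptyset\ \text{ if } G\notin K. \tag{$\dagger$}
\end{equation}

\emph{At a pair with label $y$.} By \eqref{eq:labels}, the groups in $L$ have label set $R(y)=R'(y)$. Those in $K\setminus L$, if there are any, have label set $R(y)\cap Y$, which is non-empty because $F|Y\in\Cl$. All others are inconsistent, so the nerve is $K$. If $R'(y)\subseteq X$, the doubt complex is empty. Otherwise it includes $L$, and so it is rejected.

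\emph{At a triple with label $z$ and middle coordinate $H$.} By \eqref{eq:labels}, the subgroups of $H$ have label set $R(z)$. Any other group $G$ has a member for whom this triple lies in a side part. So its conjecture set consists of the triples $(z',H,J)$ such that $G\subseteq J$, $z'\in R'(z)$ and, if $G$ meets $H$, also $z'\in R(z)$. Hence the groups outside $K_H$ are inconsistent, and a group $G\in K_H$ has label set
\[
  R(z)\ \text{ if } G\subseteq H,\qquad R'(z)\ \text{ if } G\cap H=\emptyset,\qquad R(z)\cap R'(z)\ \text{ otherwise}.
\]
These sets are non-empty, since one of $R(z)$ and $R'(z)$ includes the other. Thus, the nerve is $K_H$.

Suppose $F'$ is a pruning. If $R'(z)\subseteq X$, the doubt complex is contained in $\langle H\rangle$ and is accepted. Otherwise it is $K_H$ and is rejected. Suppose now $F'$ is an expansion. If $R'(z)\subseteq X$, the doubt complex is empty. Otherwise it contains every $G\in K_H$ disjoint from $H$, and is rejected.
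\end{proof}

The proposition will be used in three situations.

\begin{coro}\label{cor:replace}
Let $F'$ be a pruning or an expansion of $F$ on $Z$, with $F\in\Cl$ and $F'|Z\in\Cl$. Then $F'\in\Cl$ in each of the following cases.
\begin{enumerate}[itemsep=0pt]
  \item $\Lambda=\logic{KD45}$, $F'$ is a pruning, and $f$ has no vetoer.
  \item $\Lambda=\logic{KD45}$, $F'$ is an expansion, and $f$ has no dictator.
  \item $F'$ is a pruning, $F|Y\in\Cl$, and $f$ is not conjunctive.
\end{enumerate}
\end{coro}
\begin{proof}
For (1) and (2), let $L=K$ be the discrete nerve. If $a$ is not a vetoer, a world satisfying $\Df p\land\lnot\Bel{a}p$ provides a nerve $K_{\set{a}}$ and an accepted complex containing $\set{a}$. So $\langle\set{a}\rangle$ is accepted in it. If $a$ is not a dictator, a world satisfying $\Bel{a}p\land\lnot\Df p$ provides a nerve $K_{\set{a}}$ and a rejected complex none of whose groups contains $a$. So $\set{G\in K_{\set{a}}\mid a\notin G}$ is rejected in it.

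For (3), let $\mathcal{V}$ be the set of groups $H$ for which $\Df p\to\Dis{H}p$ is valid. As $f$ is not conjunctive, some world satisfies $\bigwedge_{H\in\mathcal{V}}\Dis{H}p\land\lnot\Df p$. It provides a nerve $K$ and a rejected complex $L$ disjoint from $\mathcal{V}$. For each $H\in L$, some world then satisfies $\Df p\land\lnot\Dis{H}p$. Its nerve $K_H$ contains $H$, and $\langle H\rangle$ is accepted in it. When $\Lambda=\logic{S5}$, all these worlds are taken in reflexive models, so the nerves are full.
\end{proof}

Here are two first consequences of these constructions.

\begin{prop}\label{pro:first}
\leavevmode
\begin{enumerate}[itemsep=0pt]
  \item If $\Lambda=\logic{KD45}$ and $f$ has no vetoer, then $\Cl$ contains all finite transitive frames. If $\Lambda=\logic{S5}$ and $f$ is not conjunctive, then $\Cl$ contains all finite preorders.
  \item Suppose $f$ is conjunctive, but $\Df p$ is not equivalent to any single $\Dis{G}p$. If $\langle S,R\rangle$ and $\langle S,R'\rangle$ are in $\Cl$, then so is $\langle S,R\cup R'\rangle$.
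\end{enumerate}
\end{prop}
\begin{proof}
(1) Let $F'=\langle S,R'\rangle$ be such a frame, and use induction on $|S|$. By Proposition~\ref{pro:closure}(2), we may assume that it is generated by a world $r$. Let $F$ be the frame on $S$ in which every world has successor set $R'(r)$. This is a frame for $\Lambda$ and, by transitivity, its relation includes $R'$. Let $Y$ consist of $r$ and its $R'$-predecessors, and put $Z:=S\setminus Y$. By transitivity again, $R'(y)=R'(r)$ for $y\in Y$, and $Z$ is closed under $R'$.

If $Z=\emptyset$, then $F'=F$. Otherwise $F'$ is a pruning of $F$ on $Z$, and $F'|Z\in\Cl$ by the inductive hypothesis. For $\logic{KD45}$, apply Corollary~\ref{cor:replace}(1). For $\logic{S5}$, the relation of $F|Y$ is universal, so Corollary~\ref{cor:replace}(3) applies.

(2) After dropping redundant conjuncts, the groups in the conjunction are pairwise incomparable, and there are at least two of them, $H$ and $H'$. Give the universal relation on $S$ to the agents in $H\cap H'$, give $R$ to those in $H\setminus H'$, and give $R'$ to all others. The intersection of the relations of $H$ is $R$, and that of $H'$ is $R'$. No group in the conjunction is contained in $H\cap H'$, so each of the other intersections is contained in $R$ or in $R'$. Thus $\Df$ is the box of $R\cup R'$, and Proposition~\ref{pro:closure}(3) applies with $\pi$ the identity.
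\end{proof}

\section{Preserving the laws of belief}\label{sec:belief}

\subsection{The five logics}

Here is the main result. By Proposition~\ref{pro:kinds}, every variation falls under exactly one of its cases.

\begin{theo}\label{thm:belief}
Let $f$ be a variation.
\begin{enumerate}[itemsep=0pt]
  \item If $f$ is individual, then $\logic{KD45}^f=\logic{KD45}$.
  \item If $f$ is disjunctive and not individual, then $\logic{KD45}^f=\logic{KD4}$.
  \item If $f$ is conjunctive and not individual, then $\logic{KD45}^f=\logic{KDU}$.
  \item If $f$ has a vetoer and is not conjunctive, then $\logic{KD45}^f=\logic{KMT}$.
  \item If $f$ has no vetoer and is not disjunctive, then $\logic{KD45}^f=\logic{KD}$.
\end{enumerate}
\end{theo}

All five cases occur as soon as there are two agents $a$ and $b$. Examples are $\Bel{a}p$, then $\Bel{a}p\lor\Bel{b}p$, then $\Bel{a}p\land\Bel{b}p$, then $\Bel{a}p\land(\Dis{\set{a,b}}\bot\to\Bel{b}p)$, and finally cautious distributed belief.

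Throughout this section, $\Lambda=\logic{KD45}$. The last two cases need some preparation. When a tree has more than one node, we write $r$ for its root, $N$ for the set of children of $r$, $Z$ for the set of all nodes other than $r$, and $F_0$ for the restriction of the tree to $Z$. In an induction on trees, $F_0$ is a disjoint union of smaller trees, so it will belong to $\Cl$.

\subsection{Variations with a vetoer}

\begin{prop}\label{pro:veto}
If $f$ has a vetoer and is not conjunctive, then $\Cl$ contains every tree in which each node without a loop has a child with a loop.
\end{prop}
\begin{proof}
The variation is not individual, so it has no dictator (Proposition~\ref{pro:kinds}). Thus, items (2) and (3) of Corollary~\ref{cor:replace} are available. They give the following.

\smallskip\noindent\emph{Claim.} Let the domain of $F\in\Cl$ be the disjoint union of non-empty sets $Y$ and $Z$. Suppose that $F|Y\in\Cl$ and that every world in $Z$ is reflexive. Let $F_0\in\Cl$ have domain $Z$. Then $\Cl$ contains the frame in which the worlds of $Y$ have their successors in $F$, and those of $Z$ have their successors in $F_0$.

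\smallskip\noindent Indeed, first prune $F$ so that each world of $Z$ sees only itself. Then expand, so that each world of $Z$ sees all of $Z$. Finally, prune this universal relation down to that of $F_0$. In each step the new restriction to $Z$ is in $\Cl$, and the restriction to $Y$ is still $F|Y$. This proves the claim.

\smallskip

Now use induction on the size of the tree. A single node is a $\logic{KD45}$ frame. For a larger tree we have $F_0\in\Cl$, and there are two cases.

\emph{The root has a loop.} Let $F$ be the equivalence relation on $\set{r}\cup Z$ whose only non-singleton class is $\set{r}\cup N$. The claim, with $Y=\set{r}$, produces the tree. In particular, $\Cl$ contains the tree with two nodes and two loops.

\emph{The root has no loop.} Then some $c\in N$ has one. Take a new world $s$, and define $F$ on $\set{r,s}\cup Z$ by letting $r$ and the worlds in $N$ see exactly $N\cup\set{s}$, while every other world sees only itself. On $\set{r,s}\cup N$, this is a blow-up of the tree with two nodes and two loops: $s$ copies the leaf, the worlds in $N$ are visible copies of the root, and $r$ is an invisible one. So $F\in\Cl$.

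The restriction of $F$ to $Y:=\set{r,s}$ is a $\logic{KD45}$ frame, so the claim applies. It yields a frame $F_1\in\Cl$ in which $r$ sees $N\cup\set{s}$, the world $s$ sees only itself, and $Z$ carries $F_0$. Let $F_2$ be the full blow-up of the desired tree obtained by adding $s$ as a second copy of $c$. Since $c\in N$ and $c$ has a loop, $F_2$ is an expansion of $F_1$ on $Z\cup\set{s}$. Its restriction to that set is a blow-up of $F_0$. Hence $F_2\in\Cl$ by Corollary~\ref{cor:replace}(2), and the tree is in $\Cl$ by Proposition~\ref{pro:closure}(4).
\end{proof}

\subsection{Variations without a vetoer}

Without a vetoer, $\Cl$ already contains the finite transitive frames. One failure of transitivity turns out to be enough for obtaining all trees. Let $E$ be the following frame.
\begin{center}
\begin{tikzpicture}[->,thick]
  \node (r) at (0,0) {$r$};
  \node (x) at (1.6,0) {$x$};
  \node (y) at (3.2,0) {$y$};
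  \path (r) edge (x) (x) edge[<->] (y) (x) edge[loop above] (x) (y) edge[loop above] (y);
\end{tikzpicture}
\end{center}

\begin{prop}\label{pro:noveto}
If $f$ has no vetoer and is not disjunctive, then $\Cl$ contains
\begin{enumerate}[itemsep=0pt]
  \item the frame $E$, and
  \item every tree with loops only on its leaves.
\end{enumerate}
\end{prop}
\begin{proof}
(1) Let $\Delta$ be the possibly empty complex whose elements are the singletons of the dictators. The disjunction of the dictators' beliefs in $p$ implies $\Df p$, and it is not equivalent to it. So at some world $\Df p$ holds although no dictator believes $p$. Hence $\Delta$ is accepted in some nerve $K$. We represent $E$ in one of two ways.

\smallskip

\emph{Suppose $\Delta$ is accepted in the discrete nerve.} For each agent $b$, choose a nerve $K_b$ and a complex $L_b$ rejected in it. If $b$ is not a dictator, choose them so that no group in $L_b$ contains $b$. Take as worlds $r$, the triples $(x,b,J)$ with $J\in K_b$, and the triples $(y,b,J)$ with $J\in L_b$. The world $r$ has label $r$, and each triple is labelled by its first coordinate.

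Let $Q_{a,b}$ be the set of triples with middle coordinate $b$ whose last coordinate contains $a$. Agent $a$ has successor set $Q_{a,b}$ at every triple with middle coordinate $b$, and successor set $Q_{a,a}$ at $r$. These relations are serial, transitive and Euclidean, so the agents' frames are in $\Cl$.

At a triple with middle coordinate $b$, the nerve is $K_b$. The groups in $L_b$ have label set $\set{x,y}$, and the other consistent groups have label set $\set{x}$. So the doubt complex is empty if $\set{x,y}\subseteq X$, and includes $L_b$ otherwise. At $r$ the nerve is discrete. Every agent has label set $\set{x}$ or $\set{x,y}$, and only dictators can have the latter. So the doubt complex is contained in $\Delta$ if $x\in X$, and is the whole nerve otherwise. This proves \eqref{eq:rep}.

\smallskip

\emph{Suppose $\Delta$ is rejected in the discrete nerve.} In particular, there is a dictator. Take a world $r$ with label $r$, worlds $x_a$ (for $a\in A$) and $u_H$ (for $H\in K$) with label $x$, and a world $y_a$ with label $y$ for each dictator $a$. Let $Q_a$ be $\set{x_a,y_a}$ if $a$ is a dictator, and $\set{x_a}$ otherwise. Put
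\[
  R_a(r):=Q_a\cup\set{u_H\mid a\in H},\qquad R_a(w):=Q_a\quad\text{for }w\neq r.
\]
The agents' frames are finite and transitive, so they are in $\Cl$ by Proposition~\ref{pro:first}(1).

At $w\neq r$ the nerve is discrete. The doubt complex is empty if $\set{x,y}\subseteq X$; otherwise it includes $\Delta$ and is rejected. At $r$ the nerve is $K$. The groups in $\Delta$ have label set $\set{x,y}$, and the other consistent groups have label set $\set{x}$. If $x\in X$, the doubt complex is contained in $\Delta$, which is accepted in $K$. Otherwise it is $K$. Again \eqref{eq:rep} holds.

In both cases, $E\in\Cl$ by Proposition~\ref{pro:closure}(3).

\smallskip

(2) Use induction on the size of the tree. A single node is a $\logic{KD45}$ frame. For a larger tree, let $F$ be the frame on $\set{r}\cup Z$ in which $r$ sees exactly $N$ and every other world sees exactly $Z$. If $N=Z$, this is a $\logic{KD45}$ frame. Otherwise it is a blow-up of $E$, with $N$ mapped to $x$ and $Z\setminus N$ to $y$. So $F\in\Cl$. The tree is a pruning of $F$ on $Z$ and $F_0\in\Cl$, so Corollary~\ref{cor:replace}(1) applies.
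\end{proof}

\subsection{The classification and its consequences}

The pieces can now be put together.

\begin{proof}[Proof of Theorem~\ref{thm:belief}]
Item (1) is immediate. In the other items, Proposition~\ref{pro:positive} shows that $\logic{KD45}^f$ includes the stated logic. For the reverse inclusion, recall that $\logic{KD45}^f$ is valid on $\Cl$. So it is enough to show that $\Cl$ contains the frames listed for that logic in Fact~\ref{fct:complete}.

In (2) there is no vetoer, so this is Proposition~\ref{pro:first}(1). In (4) it is Proposition~\ref{pro:veto}, and in (5) it is Proposition~\ref{pro:noveto}.

In (3), $\Df p$ is not equivalent to a single $\Dis{G}p$, since $G$ would have to be a singleton (Proposition~\ref{pro:kinds}). By Proposition~\ref{pro:first}(2), it suffices to write each tree of Fact~\ref{fct:complete}(4) as a finite union of $\logic{KD45}$ relations. Given an edge $(u,v)$ of the tree, possibly a loop, define a function $g$ on its nodes. Let $g(u):=v$, and let $g$ fix all nodes other than $u$ and the root. If $u$ is not the root, let $g$ send the root to one of its children other than $u$. Then $g\circ g=g$, so the graph of $g$ is serial, transitive and Euclidean. This graph contains $(u,v)$ and consists of edges of the tree. The union of these graphs, over all edges, is the tree.
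\end{proof}

Distributed belief is meant to reveal information that no member has alone. Say that $f$ \emph{pools information} if $\Df p\land\bigwedge_{a\in A}\lnot\Bel{a}p$ is satisfiable, and that $f$ is \emph{anonymous} if it is invariant under permutations of the agents.

\begin{coro}\label{cor:belief}
Let $f$ be a variation that preserves a set $\Gamma\subseteq\logic{KD45}$.
\begin{enumerate}[itemsep=0pt]
  \item If $f$ pools information, then $\Gamma\subseteq\logic{KD}$.
  \item If $f$ is anonymous and $\Gamma\not\subseteq\logic{KD}$, then $f$ is `everybody believes' or `somebody believes'.
  \item If $\ax{4}\in\Gamma$, then $f$ is `somebody in $G$ believes' for some group $G$. If $\ax{5}\in\Gamma$, then $f$ is individual.
\end{enumerate}
\end{coro}
\begin{proof}
(1) A variation that has a vetoer or is disjunctive does not pool information. (2) By anonymity, if one agent is a vetoer then all are, and then only the empty complex is accepted. Likewise, if $f$ is `somebody in $G$ believes', then $G=A$. (3) Of the five logics, only $\logic{KD4}$ and $\logic{KD45}$ contain $\ax{4}$, and only $\logic{KD45}$ contains $\ax{5}$.
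\end{proof}

For $|A|\geqslant 2$, item (1) covers every variation that agrees with $\Dis{A}$ whenever $A$ is consistent. Cautious and bold distributed belief are two of these. In particular, on serial models, $\logic{KD}$ is the only normal logic between $\logic{KD}$ and $\logic{KD45}$ that cautious distributed belief preserves.

Preservation asks that the \emph{same} laws hold for the members and for the group, and a group may still obey a law when its members obey stronger ones. For instance, \citet{LVA} show that the bold distributed belief of $\logic{KD45}$ agents satisfies $\ax{4}$, although that of $\logic{KD4}$ agents need not. Corollary~\ref{cor:belief} shows that no set of $\logic{KD45}$ theorems can be added to $\ax{4}$ so as to make the whole set preserved.

\section{Preserving the laws of knowledge}\label{sec:knowledge}

On reflexive models every group is consistent, so a variation is simply a combination of formulas $\Dis{G}p$ by conjunctions and disjunctions. The tools of Section~\ref{sec:tools} classify these notions of group knowledge too. In this section $\Lambda=\logic{S5}$, so, by our convention, the hypotheses below concern reflexive models only.

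\begin{theo}\label{thm:knowledge}
Let $f$ be a variation. If $\Df p$ is equivalent on reflexive models to some $\Dis{G}p$, then $\logic{S5}^f=\logic{S5}$. Otherwise,
\begin{enumerate}[itemsep=0pt]
  \item if $f$ is conjunctive on reflexive models, then $\logic{S5}^f=\logic{KTB}$;
  \item if $f$ is disjunctive on reflexive models, then $\logic{S5}^f=\logic{S4}$;
  \item if it is neither, then $\logic{S5}^f=\logic{KT}$.
\end{enumerate}
\end{theo}
\begin{proof}
The first statement holds because intersections of equivalence relations are equivalence relations. In the other cases, $\logic{S5}^f$ includes the stated logic by Proposition~\ref{pro:positive}. It remains to show that $\Cl$ contains the frames of Fact~\ref{fct:complete}.

(1) A finite reflexive and symmetric relation is a finite union of equivalence relations, one for each edge. Apply Proposition~\ref{pro:first}(2).

(2) Here $\ax{4}\in\logic{S5}^f$. Since $\ax{4}\notin\logic{KTB}$, item (1) shows that $f$ is not conjunctive. Apply Proposition~\ref{pro:first}(1).

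(3) Work in the full nerve. If the rejected complexes were closed under intersection, there would be a least one, $L_0$, and $\Df p$ would be equivalent to $\bigvee_{G\in L_0}\Dis{G}p$. So there are rejected complexes $L$ and $L'$ such that $L\cap L'$ is accepted.

Let $E^\circ$ be the frame $E$ with a loop added on $r$. To represent it, take worlds $r$, $x_H$ and $y_{H,J}$ (for $H\in L$ and $J\in L'$), with labels $r$, $x$ and $y$ respectively. Put
\begin{align*}
  R_a(x_H)&:=\set{x_H}\cup\set{y_{H,J}\mid a\in J},\\
  R_a(y_{H,J})&:=\set{y_{H,J}}\cup R_a(x_H),\\
  R_a(r)&:=\set{r}\cup\textstyle\bigcup\set{R_a(x_H)\mid a\in H}.
\end{align*}
These are finite preorders, so the agents' frames are in $\Cl$ by Proposition~\ref{pro:first}(1).

At $y_{H,J}$, every group has label set $\set{x,y}$. At $x_H$, the groups in $L'$ have label set $\set{x,y}$, and the others have $\set{x}$. So at these worlds the doubt complex is accepted iff $\set{x,y}\subseteq X$. At $r$, every group has the label $r$, exactly the groups in $L$ have the label $x$, and exactly those in $L\cap L'$ have the label $y$. So the doubt complex is contained in $L\cap L'$ if $\set{r,x}\subseteq X$, and includes $L$ otherwise. Thus \eqref{eq:rep} holds, and $E^\circ\in\Cl$.

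Now take a tree with a loop on every node, and use induction with the notation of Section~\ref{sec:belief}. A single node is an $\logic{S5}$ frame. For a larger tree, let $F$ be the frame in which $r$ sees exactly $\set{r}\cup N$ and every other world sees exactly $Z$. It is a finite preorder if $N=Z$, and a full blow-up of $E^\circ$ otherwise, so $F\in\Cl$. The tree is a pruning of $F$ on $Z$, and both $F_0$ and $F|\set{r}$ are in $\Cl$. By Corollary~\ref{cor:replace}(3), so is the tree.
\end{proof}

With at least three agents, all four logics occur. Cautious and bold distributed belief give $\logic{S5}$, `everybody knows' gives $\logic{KTB}$, and `somebody knows' gives $\logic{S4}$. Finally, `at least two of $a$, $b$ and $c$ know' gives $\logic{KT}$. It is not conjunctive because it is not closed under conjunction, and it is not disjunctive because no single agent's knowledge suffices for it.

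\section{Summary and further work}\label{sec:end}

This paper has determined, for every variation on distributed belief, the logic axiomatised by the largest set of $\logic{KD45}$ theorems that it preserves, and likewise for $\logic{S5}$. Whatever the finite number of agents, there are at most five answers for belief and four for knowledge. For knowledge, pooling information is compatible with preserving full introspection, as standard distributed knowledge shows. For belief, a variation that pools information preserves no set of $\logic{KD45}$ theorems that goes beyond $\logic{KD}$. So the loss of introspection found for cautious and bold distributed belief cannot be avoided by another variation that extends standard distributed belief.

Two assumptions in the definition of a variation are needed for this conclusion. The first is consistency: $\Dis{A}$ pools information and preserves $\set{\ax{4},\ax{5}}$, but it can hold of $\bot$. The second is the absence of nesting. Consider
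\[
  \Dis{A}p\;\land\;\Big(\Dis{A}\bot\to\bigwedge_{a\in A}\Bel{a}\big(\Dis{A}p\land(\Dis{A}\bot\to p)\big)\Big).
\]
Let $c(u)$ be $C_A(u)$ if this set is non-empty, and $\set{u}$ otherwise. The formula is the box of the serial relation that gives $w$ the successors $C_A(w)$ if there are any, and otherwise the union of the sets $c(u)$ for $u\in\bigcup_a R_a(w)$. Suppose the agents are shift-reflexive, and let $v$ be a successor in this relation. Then either $v\in C_A(v)$, or else $C_A(v)=\emptyset$ and $v\in R_a(v)$ for some $a$. In both cases $v$ is its own successor. So, for two or more agents, this modality pools information, is consistent, and preserves $\set{\ax{U}}$.

This raises the question of which logics are preserved by modalities of a given nesting depth, and whether there are again finitely many. It would also be interesting to extend the classification to agents who may be individually inconsistent, and to modalities that take into account the subgroups believing $\lnot\varphi$ as well as those believing $\varphi$.

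\appendix
\section{Appendix}

\subsection*{Proof of Fact~\ref{fct:complete}}

Item (1) is the finite model property of these logics, obtained by filtration \citep{Chellas}.

For the other items, $\logic{KD}$, $\logic{KDU}$ and $\logic{KT}$ are Sahlqvist logics. So they are complete for the serial, the serial and shift-reflexive, and the reflexive frames, respectively \citep{BRV}. For $\logic{KMT}$, use the frames in which every world has a reflexive successor \citep{Hughes}. Let $\varphi$ be a non-theorem of modal depth at most $h$, with $h\geqslant 1$, and take a world $w$ refuting it in a model of the relevant class.

Build a tree whose nodes are copies of worlds, with the same atoms. The root, at level $0$, copies $w$. A node at level $k<h$ that copies $u$ receives finitely many children, at least two, each copying a successor of $u$ (repetitions are allowed). These include a successor refuting $\psi$ for each subformula $\Box\psi$ of $\varphi$ that fails at $u$. For $\logic{KMT}$, they also include a reflexive successor. Put loops on all nodes at level $h$. Put further loops on no node for $\logic{KD}$, on all copies of reflexive worlds for $\logic{KMT}$ and $\logic{KT}$, and on all nodes except the root for $\logic{KDU}$. The resulting tree has the required form.

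Below level $h$, loops occur only on copies of reflexive worlds. So every successor of a node at level $k<h$ lies at level $k$ or $k+1$, and copies a successor of the original world. By induction on formulas, a node at level $k$ agrees with its original on all subformulas of $\varphi$ of modal depth at most $h-k$. Hence the root refutes $\varphi$. \qed

\end{document}
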